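# Optimal Links for the Lovász Hinge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász hinge is consistent for the structured abstain problem, in which a polymatroid scores $k$ binary predictions and any subset of them may be withheld. Its known links are calibrated, yet for Jaccard loss the threshold-abstain links can turn surrogate regret $1/(2k)$ into constant target regret. We determine, up to absolute constants, the best regret bound that a deterministic link can attain. At surrogate regret $\delta$, it is $\min\{k\delta,\delta^{2/3}\}$ for Jaccard loss. In the worst case it is $\min\{k\delta,\delta^{1/2}\}$ for label-independent polymatroids and $\min\{k\delta,1\}$ for label-dependent ones. The upper bounds come from a new link, which thresholds where the abstention set is stable. The lower bounds hold for every convex surrogate that embeds the target, in any dimension. We also show that a single link serving all polymatroids cannot have a bound free of $k$. Finally, we find the optimal bound for each polymatroid that depends only on the number of errors and has comparable increments.

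**Keywords:** Structured Prediction, Classification with Abstention, Surrogate Regret Bounds, Link Functions, Polyhedral Loss

## 1 Introduction

A structured predictor makes many related predictions, and one loss scores them jointly. When the predictions are binary and the loss is a submodular function of the set of errors, a standard convex surrogate is the Lovász hinge (Yu and Blaschko, 2018). It is best known from image segmentation with Jaccard loss (Berman et al., 2018), where the number $k$ of predictions is the number of pixels. Finocchiaro et al. (2022, 2025) identified the target for which this surrogate is consistent, the *structured abstain problem*. They also constructed links from surrogate predictions to target predictions, each calibrated for all polymatroids at once.

Calibration describes only the limit. A trained model has some surrogate regret $\delta>0$, and one needs to know how large its target regret can be. Frongillo and Waggoner (2021) proved a linear bound for every consistent polyhedral surrogate. The constant depends on the problem, however, and in structured prediction its growth can make a bound vacuous (Osokin et al., 2017). For the Lovász hinge, bounds free of $k$ are known for weighted Hamming loss and for the BEP surrogate of Ramaswamy et al. (2018). We know of none for general polymatroids or for Jaccard loss. Without abstention, exact calibration for Jaccard loss requires exponential dimension (Zhang, 2026).

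We determine how far the link can be improved. For losses normalized to have maximum at most one, the optimal bounds are as follows, up to absolute constants.

| Setting | Optimal bound on target regret |
|---|---|
| Jaccard loss | $\min\{k\delta,\ \delta^{2/3}\}$ |
| Worst label-independent polymatroid | $\min\{k\delta,\ \delta^{1/2}\}$ |
| Worst label-dependent collection | $\min\{k\delta,\ 1\}$ |
| One link for all label-independent polymatroids | $\min\{k\delta,\ 1\}$ |

We first prove the lower bounds in the last two rows, and show that the threshold-abstain links do no better even on Jaccard loss (§ 3). We then construct a link that attains every row (§ 4). For $256\times256$ images and $\delta=10^{-5}$, it guarantees target regret below $0.015$ for Jaccard loss, whereas the threshold-abstain links can incur almost $1/2$. Next we show that the exponents $2/3$ and $1/2$ cannot be improved by any link, or by any other convex embedding of the target (§ 5). Finally, we find the optimal bound for polymatroids that count errors (§ 6). There every exponent in $[1/2,2/3]$ occurs, and only the modular case exceeds $2/3$.

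As in the works above, links are deterministic. A uniformly random threshold has expected target regret at most $\delta$ (Lemma 1), so the table measures the price of determinism.

## 2 Background

### 2.1 Notation

Assume $k\ge16$ throughout. Labels lie in $\mathcal Y=\{-1,1\}^k$ and target predictions in $\mathcal V=\{-1,0,1\}^k$. We write $\odot$ for the coordinatewise product, $\{u<c\}$ for $\{i\in[k]:u_i<c\}$, and $s(S)$ for $\sum_{i\in S}s_i$. The abstention set of $v$ is $\mathrm{abs}(v)=\{v=0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

For $u\in[-1,1]^k$ and $t\in[0,1]$, the *threshold* $u^t\in\mathcal V$ has $u^t_i=\mathrm{sign}(u_i)$ if $|u_i|>t$, and $u_i^t=0$ otherwise.

### 2.2 The Lovász hinge and its target

A *polymatroid* is an increasing submodular function $f$ on subsets of $[k]$ with $f(\varnothing)=0$. For disjoint sets $A,A',K$, the *interaction* of $A$ and $A'$ in context $K$ is
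$$I_f(A,A'\mid K)=f(K\cup A)+f(K\cup A')-f(K)-f(K\cup A\cup A')\ \ge 0 .$$
It is symmetric in $A$ and $A'$, and obeys the chain rule
$$I_f(E\cup A,A'\mid K)=I_f(E,A'\mid K)+I_f(A,A'\mid K\cup E). \tag{1}$$
Thus $I_f(A,A'\mid K)$ is a sum of $|A||A'|$ interactions of single elements, with contexts inside $K\cup A\cup A'$.

Fix a collection $\{f_y\}_{y\in\mathcal Y}$ of polymatroids with $f_y([k])\le1$. It is *label-independent* if all $f_y$ equal one function $f$. Let $W(v,y)=\{v\odot y<0\}$ be the wrong predictions, and $N(v,y)=\{v\odot y\le0\}$ those that are wrong or withheld. The structured abstain loss and the Lovász hinge are
$$\ell(v,y)=f_y(W(v,y))+f_y(N(v,y)),\qquad L(u,y)=\int_0^\infty f_y(\{\mathbf 1-u\odot y>r\})\,dr .$$
For a distribution $p$ on $\mathcal Y$, write $\ell(v;p)$ and $L(u;p)$ for the expected losses. The *regrets* $R_\ell(v;p)$ and $R_L(u;p)$ are their excesses over the respective minima.

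The next lemma is the classical threshold formula of Lovász (1983). It restates the embedding found by Finocchiaro et al. (2022, 2025).

**Lemma 1.** *Clipping $u$ to $[-1,1]^k$ does not increase $L(u,y)$. The minima of $L(\cdot\,;p)$ and $\ell(\cdot\,;p)$ agree, and for $u\in[-1,1]^k$,*
$$R_L(u;p)=\int_0^1R_\ell(u^t;p)\,dt .$$

*Proof.* Clipping does not increase any coordinate of $(\mathbf 1-u\odot y)_+$, which gives the first claim. Let $u\in[-1,1]^k$. At $r=1+t$, the set in the definition of $L$ is $W(u^t,y)$. At $r=1-t$ it is $N(u^t,y)$, for all but finitely many $t$. Hence $L(u,y)=\int_0^1\ell(u^t,y)\,dt$. In particular $L=\ell$ on $\mathcal V$, and the remaining claims follow. ∎

We will compare nested predictions in two ways.

**Lemma 2.** *Let $v_1$ arise from $v_0\in\mathcal V$ by abstaining on a further set $A$, and let $v_2$ arise from $v_1$ by abstaining on a further set $A'$. Put $v'=v_0+v_2-v_1\in\mathcal V$ and*
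$$\Lambda=\ell(v_1;p)+\ell(v';p)-\ell(v_0;p)-\ell(v_2;p).$$

*(i) We have $R_\ell(v_1;p)\le R_\ell(v_0;p)+R_\ell(v_2;p)+\Lambda$. Moreover, $\Lambda$ is the expectation of a sum of two interactions of $f_y$, each between a subset of $A$ and a subset of $A'$.*

*(ii) In the label-independent case, $R_\ell(v_1;p)\le R_\ell(v_0;p)+f(\mathrm{abs}(v_1))-f(\mathrm{abs}(v_0))$.*

*Proof.* The inequality in (i) says that $R_\ell(v';p)\ge0$. Let $X\subseteq A$ and $X'\subseteq A'$ be the parts on which $v_0$ is wrong for $y$. The $W$-terms of $\Lambda$ give $I_{f_y}(X,X'\mid W(v_2,y))$, and the $N$-terms give $I_{f_y}(A\setminus X,A'\setminus X'\mid N(v_0,y))$.

For (ii), we have $W(v_1,y)\subseteq W(v_0,y)$ and $N(v_1,y)=N(v_0,y)\cup\mathrm{abs}(v_1)$. Both sets in this union contain $\mathrm{abs}(v_0)$, so the claim follows from submodularity and monotonicity. ∎

### 2.3 Running examples

The *square-root polymatroid* is the label-independent function $f(S)=\sqrt{|S|/k}$.

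*Jaccard loss* is label-dependent. With $Y=\{y=1\}$, it is given by $f_y(S)=|S|/|S\cup Y|$, taken to be $0$ if $S=Y=\varnothing$. Describe $v$ by the sets $P=\{v>0\}$ and $Q=\{v\ge0\}$. Then
$$\ell(v,y)=2-\frac{|Y\cap P|}{|Y\cup Q|}-\frac{|Y\cap Q|}{|Y\cup P|}, \tag{2}$$
where in this formula $0/0=1$.

### 2.4 Regret transfer

A *link* is any map $\psi:\mathbb R^k\to\mathcal V$. Let $\zeta_\psi(\delta)$ be the supremum of $\mathbb E\,R_\ell(\psi(u);p)$ over finitely supported random pairs $(u,p)$ with $\mathbb E\,R_L(u;p)\le\delta$. Think of $u$ as a model's output at a random input, and of $p$ as the label distribution there. Then $\zeta_\psi$ is the best bound on excess target risk in terms of excess surrogate risk. We write $\zeta^*(\delta)=\inf_\psi\zeta_\psi(\delta)$.

Our upper bounds hold for each pair $(u,p)$ and are concave and increasing in $R_L(u;p)$. By Jensen's inequality they therefore hold for every data distribution. For lower bounds, one pair suffices:
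$$R_L(u;p)\le\delta_0\ \text{ and }\ R_\ell(\psi(u);p)\ge\Delta_0\quad\Longrightarrow\quad \zeta_\psi(\delta)\ge\Delta_0\min\{1,\delta/\delta_0\}. \tag{3}$$
To see this, mix the pair with any pair of zero surrogate regret.

## 3 Simultaneous links lose a factor of $k$

The links of Finocchiaro et al. (2025) do not depend on the polymatroid. We first show that this property rules out any bound free of $k$.

**Theorem 3.** *For every link $\psi$, some label-independent polymatroid satisfies*
$$\zeta_\psi(\delta)\ge\min\{(k-1)\delta,\ 1/2\}\quad\text{for all }\delta>0 .$$
*Moreover, there is one label-dependent collection for which this holds for every link.*

*Proof.* Let $u_i=(i-1)/(k-1)$ and $v=\psi(u)$. Choose $\sigma\in\mathcal Y$ with $\sigma_1\ne v_1$ and $\sigma_i=1$ for $i\ge2$.

Suppose $v_k\ne1$. Let $f$ be the indicator that $k\in S$, and let $p$ be the point mass on $\mathbf 1$. Then $R_L(u;p)=0$ and $R_\ell(v;p)\ge1$.

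Otherwise some $j\ge2$ has $v_j=\sigma_j$ and $v_{j-1}\ne\sigma_{j-1}$. Let $f$ be the indicator that $S$ meets $\{j-1,j\}$. Let $p$ be uniform on $\pm y$, where $y$ is any label that agrees with $\sigma$ on these two coordinates. For any prediction, the set $W$ for one of the labels is the complement of the set $N$ for the other. The minimum expected loss is therefore $1$, attained at $0$. We have $\ell(v,-y)=2$ and $\ell(v,y)\ge1$, so $R_\ell(v;p)\ge1/2$. On the other hand,
$$L(u;p)=\tfrac12(1-u_{j-1})+\tfrac12(1+u_j)=1+\tfrac1{2(k-1)} .$$
In both cases, (3) gives the first claim.

For the second claim, we give each of these tests its own labels. When $\sigma_{j-1}=1$, take the label $y$ that is positive exactly on $\{j-1,j\}$. When $j=2$ and $\sigma_1=-1$, take the label that is positive exactly at $2$. These labels, their negatives and $\mathbf 1$ are all distinct. Assign to each the polymatroid of its test, and define the other $f_y$ arbitrarily. ∎

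For the existing links, the same failure occurs on Jaccard loss itself. The proof is in § A.

**Proposition 4.** *Let $\psi$ be the threshold-abstain link of Finocchiaro et al. (2025), with any parameters $\tau\in[0,1]$ and $\epsilon\in(0,\frac1{2k}]$. For Jaccard loss, some pair $(u,p)$ has $R_L(u;p)\le\frac1{2k}$ and $R_\ell(\psi(u);p)=\frac12-\frac1{2k}$.*

## 4 Constructing a link with a bound free of $k$

By Lemma 1, small surrogate regret means that most thresholds of $u$ are good. A link must pick a good one without seeing $p$. We pick a threshold whose regret is controlled by that of its neighbors at every scale.

Stability under a change of threshold is a familiar heuristic in vision (Matas et al., 2002; Kirillov et al., 2023). The question here is which quantity should be stable.

### 4.1 Stable thresholds

The following is a form of Riesz's rising sun lemma.

**Lemma 5.** *Let $\varphi:[0,1]\to[0,1]$ be a nondecreasing, right-continuous step function. Some $\tau\in[\frac15,\frac45]$ satisfies $|\varphi(t)-\varphi(\tau)|\le5|t-\tau|$ for all $t\in[0,1]$.*

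*Proof.* The function $G(t)=5t-\varphi(t)$ is continuous and increasing except for finitely many downward jumps. The closed intervals spanned by these jumps have total length at most $1$, so some $z\in[1,3]$ lies in none of them.

Since $G(0)\le0$ and $G(1)\ge4$, the function crosses $z$ upward, and it can never cross back. So there is a $\tau$ with $G(\tau)=z$, such that $G\le z$ before $\tau$ and $G\ge z$ after $\tau$. These are the required inequalities. Finally, $5\tau=z+\varphi(\tau)\in[1,4]$. ∎

**Definition 6 (Stable link).** A *potential* is a map $\omega:\mathcal V\to[0,1]$ that does not decrease when a prediction abstains on more coordinates. Given $u$, clip it to $[-1,1]^k$ and apply Lemma 5 to
$$\varphi(t)=\tfrac12\bigl(\omega(u^t)+|\mathrm{abs}(u^t)|/k\bigr),$$
choosing $z$ by any fixed rule. The *stable link* returns $\psi_\omega(u)=u^\tau$.

The link takes $O(k\log k)$ time and at most $k+1$ evaluations of $\omega$. Both terms of $\varphi$ are nondecreasing, so
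$$|\omega(u^t)-\omega(u^\tau)|\le10|t-\tau|,\qquad \bigl||\mathrm{abs}(u^t)|-|\mathrm{abs}(u^\tau)|\bigr|\le10k|t-\tau| . \tag{4}$$

**Theorem 7.** *The stable link $\psi=\psi_\omega$ satisfies the following.*

*(i) For every collection and every potential, $\zeta_\psi(\delta)\le\min\{5k\delta,2\}$.*

*(ii) For label-independent $f$ and $\omega(v)=f(\mathrm{abs}(v))$, we also have $\zeta_\psi(\delta)\le2\sqrt{5\delta}$.*

*(iii) For Jaccard loss and $\omega(v)=1-\sqrt{|P|/|Q|}$, with $0/0=1$, we also have $\zeta_\psi(\delta)\le31\,\delta^{2/3}$.*

For the rest of this section, fix $p$ and $u\in[-1,1]^k$. Write $\delta=R_L(u;p)\le2$, and abbreviate $R_\ell(v;p)$ to $R(v)$.

*Proof of (i) and (ii).* By (4), $u^t=u^\tau$ whenever $|t-\tau|<1/(10k)$. Lemma 1 then gives $\delta\ge R(u^\tau)/(5k)$. Since $\ell\le2$, this proves (i), and it settles the case $\delta=0$ of the other parts.

For (ii), Lemma 2(ii) and (4) give $R(u^\tau)\le R(u^{\tau-x})+10x$ for $x\in[0,\frac15]$. Averaging over $x\in[0,\epsilon]$, with $\epsilon\le\frac15$, gives
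$$R(u^\tau)\le\delta/\epsilon+5\epsilon .$$
If $\delta\le\frac15$, take $\epsilon=\sqrt{\delta/5}$. Otherwise the claimed bound exceeds $2$. ∎

### 4.2 Jaccard loss

Part (ii) uses a first-order comparison, which gives the exponent $1/2$. To reach $2/3$ we use the second-order comparison in Lemma 2(i). This needs an inequality about ratios, proved in § A.

**Lemma 8.** *Suppose $0\le n_0\le n_1,n'\le n_2$ and $d_0\ge d_1,d'\ge d_2\ge(1-\gamma)d_0>0$. If $n_1+n'=n_0+n_2$ and $d_1+d'=d_0+d_2$, then*
$$\frac{n_0}{d_0}+\frac{n_2}{d_2}-\frac{n_1}{d_1}-\frac{n'}{d'}\le\gamma\Bigl(\frac{n_2}{d_2}-\frac{n_0}{d_0}\Bigr).$$

*Proof of Theorem 7(iii).* Let $x\in[0,\frac15]$ and $(v_0,v_1,v_2)=(u^{\tau-x},u^\tau,u^{\tau+x})$. The corresponding sets satisfy $P_2\subseteq P_1\subseteq P_0\subseteq Q_0\subseteq Q_1\subseteq Q_2$. Put $\rho_j=|P_j|/|Q_j|$ and $\eta=\sqrt{\rho_0}-\sqrt{\rho_2}$, so that $\eta\le20x$ by (4). We claim that
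$$R(v_1)\le2R(v_0)+R(v_2)+8\eta^2. \tag{5}$$

Let $\alpha_j$ and $\beta_j$ be the expectations of the first and second fractions in (2) at $v_j$. Then $\alpha_j\le\rho_j$ and $\beta_0\le\beta_1$. If $Q_2=\varnothing$, the three predictions coincide. If $\rho_2=0$, then $R(v_1)-R(v_0)\le\alpha_0\le\rho_0=\eta^2$. So we may assume $P_2\ne\varnothing$, which makes all denominators positive.

Let $\gamma=1-\rho_2/\rho_0<1$. The ratios $|P_2|/|P_0|$ and $|Q_0|/|Q_2|$ are at most $1$ and have product $1-\gamma$. Each is therefore at least $1-\gamma$, and for every $Y$,
$$|Y\cup P_2|\ge(1-\gamma)|Y\cup P_0|,\qquad |Y\cup Q_0|\ge(1-\gamma)|Y\cup Q_2| .$$
Each numerator and denominator in (2) has the same sum over $v_1,v'$ as over $v_0,v_2$. Apply Lemma 8 to the second fraction, and to the first with the indices $0$ and $2$ exchanged. This gives
$$\Lambda\le\gamma\bigl[(\beta_2-\beta_0)+(\alpha_0-\alpha_2)\bigr].$$

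We now bound the two differences. For every $Y$,
$$\frac{|Y\cap P_0|}{|Y\cup Q_0|}-\frac{|Y\cap P_2|}{|Y\cup Q_2|}\le\frac{|P_0|-|P_2|}{|Q_0|}+|P_2|\,\frac{|Q_2|-|Q_0|}{|Q_0||Q_2|}=\rho_0-\rho_2 ,$$
so $\alpha_0-\alpha_2\le\rho_0-\rho_2$. The potential does not control $\beta$ directly, but near-optimality does:
$$\beta_2-\beta_0=(\alpha_0-\alpha_2)+\ell(v_0;p)-\ell(v_2;p)\le(\rho_0-\rho_2)+R(v_0).$$
Hence
$$\Lambda\le R(v_0)+\frac{2(\rho_0-\rho_2)^2}{\rho_0}\le R(v_0)+8\eta^2,$$
and Lemma 2(i) gives (5).

Averaging (5) over $x\in[0,\epsilon]$ gives $R(u^\tau)\le2\delta/\epsilon+\frac{3200}3\epsilon^2$. Take $\epsilon=\delta^{1/3}/10$, which is at most $\frac15$. ∎

## 5 Tightness of the bounds

We now show that neither exponent can be improved. The lower bound must cover links that do not return a threshold of $u$. We therefore present the link with one fixed prediction, inspect its answer, and only then choose the label distribution.

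**Theorem 9.** *Let $\delta\in(0,1]$. For the square-root polymatroid, $\zeta^*(\delta)\gtrsim\min\{k\delta,\delta^{1/2}\}$. For Jaccard loss, $\zeta^*(\delta)\gtrsim\min\{k\delta,\delta^{2/3}\}$.*

The proof rests on two lemmas. The first builds a distribution under which all thresholds of a given point are optimal. The second chooses that point so that the link's answer is penalized.

### 5.1 Making every threshold optimal

An ordering of $[k]$ defines a *greedy vector* $s$ of $f_y$, in which $s_i$ is the increase in $f_y$ when $i$ is added to its predecessors. Submodularity gives $s(S)\le f_y(S)$ for all $S$, with equality on initial segments (Edmonds, 1970; Bach, 2013).

Given $w\in[-1,1]^k$, call $s$ *tight for $(w,y)$* if it is an average of greedy vectors of $f_y$ for orderings along which $w_iy_i$ is nondecreasing. Its *slack* $h=f_y-s$ is a nonnegative submodular function. The slack vanishes on all sets $\{w\odot y<c\}$ and $\{w\odot y\le c\}$. For every $v\in\mathcal V$,
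$$\ell(v,y)=h(W(v,y))+h(N(v,y))+\sum_is_i(1-v_iy_i), \tag{6}$$
and both slack terms vanish when $v$ is a threshold of $w$.

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $M:[0,1]^n\to\mathbb R^n$ has a zero if, for each $i$, $M_i\ge0$ on the face $x_i=0$ and $M_i\le0$ on the face $x_i=1$.

For $T\subseteq[k]$, let $\mathcal Y_T$ be the set of labels equal to $1$ on $T$.

**Lemma 10.** *Let $w\in[-1,1]^k$ equal $1$ on $T$. Suppose each $y\in\mathcal Y_T$ has a tight vector $s_y$ for $(w,y)$ whose entries are all at least $\mu>0$. Let $y^\circ\in\mathcal Y$, let $s^\circ$ be tight for $(w,y^\circ)$ with slack $h^\circ$, and let $\theta\in[0,1)$ satisfy $\theta s_i^\circ\le(1-\theta)\mu$ for all $i$.*

*Then there is a distribution $p$ on $\mathcal Y_T\cup\{y^\circ\}$ under which $w^t$ is optimal for all $t\in[0,1)$, and every $v\in\mathcal V$ satisfies*
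$$R_\ell(v;p)\ge\theta\bigl[h^\circ(W(v,y^\circ))+h^\circ(N(v,y^\circ))\bigr].$$
*If $\theta=0$, then also $R_\ell(v;p)\ge\mu\,|\{i\in T:v_i\ne1\}|$.*

*Proof.* For $x\in[0,1]^{[k]\setminus T}$, let $q_x$ be the product distribution on $\mathcal Y_T$ with $\Pr[y_i=-1]=x_i$. Define
$$M_i(x)=\theta s_i^\circ y_i^\circ+(1-\theta)\,\mathbb E_{y\sim q_x}[s_{y,i}\,y_i].$$
The condition on $\theta$ gives $M_i\ge0$ if $i\in T$ or $x_i=0$, and $M_i\le0$ if $x_i=1$. By the Poincaré–Miranda theorem, some $x$ has $M_i(x)=0$ for all $i\notin T$.

Let $p$ draw $y^\circ$ with probability $\theta$, and draw from $q_x$ otherwise. Take expectations in (6), using $s^\circ$ in the first case and $s_y$ in the second. For a constant $c$ independent of $v$,
$$\ell(v;p)=c+\mathbb E\bigl[h(W(v,y))+h(N(v,y))\bigr]+\sum_{i\in T}M_i(x)(1-v_i).$$
All terms after $c$ are nonnegative, and they vanish at $v=w^t$ for $t<1$. So $c$ is the minimum, and the first bound follows. If $\theta=0$, then $M_i(x)\ge\mu$ on $T$, which gives the second. ∎

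### 5.2 The staircase

Fix an integer $b$ with $1\le b\le k/16$, and put
$$\epsilon=b/k,\qquad m=\lfloor k/(8b)\rfloor-1\ \ge\ 1/(24\epsilon).$$
Partition $[k]$ into a set $T$ of size $\lceil k/2\rceil$, blocks $B_0,\dots,B_m$ of size $b$, and a remainder $Z$. Then $|Z|\ge k/4$. The *staircase* $u$ equals $1$ on $T$, $j/m$ on $B_j$, and $0$ on $Z$.

We assume the following about the collection, for some $\mu>0$.

**Condition 1.** If $w\in(-1,1]^k$ equals $1$ on $T$ and $y\in\mathcal Y_T$, then every tight vector for $(w,y)$ has all entries at least $\mu$.

Fix a link and let $v=\psi(u)$. Choose $\sigma\in\mathcal Y$ equal to $1$ outside $B_0$ and different from $v$ at every coordinate of $B_0$. Call a block *accepted* if $v$ agrees with $\sigma$ on at least half of it. By construction, $B_0$ is not accepted.

**Case 1: $B_m$ is not accepted.** Apply Lemma 10 with $w=u$, $\theta=0$, and $T\cup B_m$ in place of $T$. It gives a distribution $p$ with
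$$R_L(u;p)=0,\qquad R_\ell(v;p)\ge\mu b/2. \tag{7}$$

**Case 2: $B_m$ is accepted.** Then for some $j\ge1$, block $B_j$ is accepted and $B_{j-1}$ is not. Put
$$D=B_{j-1}\cup B_j,\qquad S=\{i\in D:v_i=\sigma_i\},\qquad S'=D\setminus S .$$
Both $S$ and $S'$ have at least $b/2$ elements. We merge the two steps of the staircase: let $w$ equal $u$ outside $D$, and let $w_i=\sigma_i(j-\frac12)/m$ on $D$. Define
$$v_0=w^{(j-1)/m},\qquad v_1=u^{(j-1)/m},\qquad v_2=w^{(j-1/2)/m}.$$
These are nested as in Lemma 2, with $A=B_{j-1}$ and $A'=B_j$.

Let $y^\circ$ be any label whose restriction to $D$ is $-\sigma$ or $\sigma$. Then $D$ is a level set of $w\odot y^\circ$. Let $K$ be the set on which $w\odot y^\circ$ is smaller than it is on $D$. Consider the orderings along which $w\odot y^\circ$ is nondecreasing. Keep those in which $S'$ precedes $S$ if the restriction is $-\sigma$, and those in which $S$ precedes $S'$ if it is $\sigma$. Let $s^\circ$ be the uniform average of their greedy vectors for $f_{y^\circ}$.

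**Lemma 11.** *In Case 2, let $\theta\in[0,1)$ satisfy $\theta s_i^\circ\le(1-\theta)\mu$ for all $i$. Then there is a distribution $p$ on $\mathcal Y_T\cup\{y^\circ\}$ under which $v_0$ and $v_2$ are optimal, and*
$$R_L(u;p)=R_\ell(v_1;p)/m,\qquad R_\ell(v;p)\ge\theta\,I_{f_{y^\circ}}(S,S'\mid K).$$

*Proof.* Take $p$ from Lemma 10. We have $u^t=v_1$ for $t\in[\frac{j-1}m,\frac jm)$, and $u^t=w^t$ for all other $t$. Lemma 1 gives the first identity.

The slack $h^\circ$ is nonnegative and submodular, and vanishes on $K$ and $K\cup D$. For any set $X$, applying submodularity first with $K$ and then with $K\cup D$ gives
$$h^\circ(X)\ge h^\circ(X\cup K)\ge h^\circ\bigl(K\cup(X\cap D)\bigr).$$
Suppose $y^\circ=-\sigma$ on $D$. Then $W(v,y^\circ)\cap D=S$. Since $S'$ precedes $S$,
$$h^\circ(K\cup S)=f_{y^\circ}(K\cup S)-f_{y^\circ}(K)-\bigl[f_{y^\circ}(K\cup D)-f_{y^\circ}(K\cup S')\bigr]=I_{f_{y^\circ}}(S,S'\mid K).$$
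If instead $y^\circ=\sigma$ on $D$, then $N(v,y^\circ)\cap D=S'$, and the same calculation applies with $S$ and $S'$ exchanged. Lemma 10 completes the proof. ∎

### 5.3 The two exponents

For Jaccard loss we need the following estimates, proved in § A.

**Lemma 12.** *For Jaccard loss, let $y\in\mathcal Y_T$ with $|T|\ge k/2$, and let $i,i'\notin K$ be distinct.*

*(i) The increment $f_y(K\cup\{i\})-f_y(K)$ is at most $2/k$. It is at least $1/(2k)$ if $i\in Y$ or $K\cap T=\varnothing$.*

*(ii) The interaction $I_{f_y}(\{i\},\{i'\}\mid K)$ is at most $8/k^2$. It is at least $1/k^2$ if $i\notin Y$ and $K\cap T=\varnothing$.*

*Proof of Theorem 9.* Both examples satisfy Condition 1 with $\mu=1/(2k)$. For the square root, every increment is at least this large. For Jaccard loss, a coordinate $i\notin Y$ has $w_iy_i<1$, so it precedes all of $T$, and Lemma 12(i) applies.

In Case 1, (7) gives target regret at least $\epsilon/4$ at zero surrogate regret. In Case 2, take $y^\circ=-\sigma$ on $D$ and $y^\circ=1$ elsewhere. Then $y^\circ\in\mathcal Y_T$ and $K=\varnothing$.

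*The square root.* By concavity and averaging, every entry of $s^\circ$ is at most $f(S')/|S'|\le\sqrt{2/(kb)}$. We may therefore take $\theta=\sqrt\epsilon/6$. The quantity $\sqrt x+\sqrt{x'}-\sqrt{x+x'}$ increases in both arguments, so $I_f(S,S'\mid\varnothing)\ge(\sqrt2-1)\sqrt\epsilon$. Since $\mathrm{abs}(v_0)$ contains $Z$, Lemma 2(ii) gives
$$R_\ell(v_1;p)\le\frac{b}{2\sqrt{k|Z|}}\le\epsilon .$$
By Lemma 11,
$$R_L(u;p)\le24\epsilon^2,\qquad R_\ell(v;p)\ge\epsilon/15 .$$

*Jaccard loss.* By Lemma 12(i), we may take $\theta=1/5$. The set $S$ misses $B_0$, so $y^\circ=-1$ on $S$. Lemma 12(ii) and (1) then give
$$I_{f_{y^\circ}}(S,S'\mid\varnothing)\ge|S||S'|/k^2\ge\epsilon^2/4 .$$
Together with Lemma 2(i), they also give $R_\ell(v_1;p)\le\Lambda\le16\epsilon^2$. By Lemma 11,
$$R_L(u;p)\le384\epsilon^3,\qquad R_\ell(v;p)\ge\epsilon^2/20 .$$

*Choosing the block size.* Put $a=1$ for the square root and $a=2$ for Jaccard loss. In either case of § 5.2, (3) yields
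$$\zeta_\psi(\delta)\gtrsim\min\{\epsilon^a,\ \delta/\epsilon\}.$$
The admissible values of $\epsilon$ come within a factor $32$ of every number in $[1/k,1]$. If $\delta^{1/(a+1)}\ge1/k$, choose $\epsilon\asymp\delta^{1/(a+1)}$ to obtain $\delta^{a/(a+1)}$. Otherwise choose $\epsilon=1/k$ to obtain $k\delta$. ∎

### 5.4 Other embeddings

One might hope to avoid these bounds by embedding the target differently, perhaps in a higher dimension. Following Finocchiaro et al. (2024), a loss $L':\mathbb R^d\times\mathcal Y\to\mathbb R_+$ *embeds* $\ell$ if there are a set $\mathcal S\subseteq\mathcal V$ and an injection $\chi:\mathcal S\to\mathbb R^d$ with these properties:

- For every $p$, the set $\mathcal S$ contains a minimizer of $\ell(\cdot\,;p)$.
- For all $v\in\mathcal S$ and $y$, we have $L'(\chi(v),y)=\ell(v,y)$.
- A prediction $v\in\mathcal S$ is optimal for $\ell$ under $p$ exactly when $\chi(v)$ is optimal for $L'$.

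**Proposition 13.** *Let $L'$ be convex in its first argument and embed $\ell$. For every link $\psi':\mathbb R^d\to\mathcal V$, the regret transfer of $(L',\psi')$, defined as in § 2.4, is at least $\zeta^*$.*

*Proof.* The losses $L'$, $\ell$ and $L$ have the same minimum under every $p$. So for each $u$,
$$\max_p\ \min_{v\in\mathcal S}\ [\ell(v;p)-L(u;p)]\le0 .$$
By the minimax theorem, some distribution $\nu$ on $\mathcal S$ has $\mathbb E_\nu\,\ell(v,y)\le L(u,y)$ for all $y$. Put $e(u)=\mathbb E_\nu\,\chi(v)$. Convexity gives $L'(e(u),y)\le L(u,y)$, and hence $R_{L'}(e(u);p)\le R_L(u;p)$ for all $p$. The transfer of $(L',\psi')$ is therefore at least that of $(L,\psi'\circ e)$. ∎

Thus the first three rows of the table are optimal over all convex embeddings and all links. We leave open how much a suitably normalized convex surrogate can gain by not embedding the target.

## 6 Polymatroids that count errors

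The two exponents are instances of a general rule, which we can state for polymatroids of the form $f(S)=g(|S|)$. Let $g$ be concave and strictly increasing, with $g(0)=0$ and $g(k)=1$. Let $\kappa$ be the ratio of its first increment to its last. Let $\iota(b)$ be the largest interaction between two sets of at most $b$ elements each, over all contexts.

**Theorem 14.** *For $\delta\in(0,1]$, we have $\xi(\delta)/\kappa\lesssim\zeta^*(\delta)\le10\,\xi(\delta)$, where*
$$\xi(\delta)=\min\Bigl\{k\delta,\ \min_{1\le b\le k}\Bigl(\frac{k\delta}b+\iota(b)\Bigr)\Bigr\}.$$

*Proof.* For the upper bound, use any stable link. If $0\le x\le b/(10k)$, then by (4) each of $u^{\tau\pm x}$ differs from $u^\tau$ in at most $b$ coordinates. Lemma 2(i) gives
$$R_\ell(u^\tau;p)\le R_\ell(u^{\tau-x};p)+R_\ell(u^{\tau+x};p)+2\iota(b).$$
Averaging over $x$ gives the bound $10k\delta/b+2\iota(b)$. Combine this with Theorem 7(i).

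For the lower bound, we first show that every $b\le k/16$ satisfies
$$\zeta^*(\delta)\gtrsim\kappa^{-1}\min\{\iota(b),\ k\delta/b\}. \tag{8}$$
We may assume $\iota(b)>0$. Condition 1 holds with $\mu$ equal to the last increment, and all increments are at most $\kappa\mu$. In particular $\iota(b)\le\kappa\mu b$, so in Case 1 the bound follows from (7).

In Case 2 we may take $\theta=1/(1+\kappa)$, and we can arrange $|K|=a$ for any $a\in\{0,\dots,k-2b\}$.

- If $a\le|T|$, let $y^\circ$ be $-\sigma$ on $D$, $-1$ on $a$ elements of $T$, and $1$ elsewhere.
- If $a>|T|$, let $y^\circ$ be $\sigma$ on $D$, $1$ on $k-2b-a$ elements of $T$, and $-1$ elsewhere.

Put $b'=\lceil b/2\rceil$, so that $\iota(b)\le4\iota(b')$ by (1). Suppose $\iota(b')$ is attained by sets of sizes $x,x'\le b'$ in a context of size $a_0$. Take $a=\min\{a_0,k-2b\}$. Since $a_0+x+x'\le k$,
$$0\le a_0-a\le(|S|-x)+(|S'|-x').$$
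We can therefore choose disjoint $A,E\subseteq S$ and disjoint $A',E'\subseteq S'$ with $|A|=x$, $|A'|=x'$ and $|E|+|E'|=a_0-a$. By (1),
$$I_f(S,S'\mid K)\ge I_f(A,A'\mid K\cup E\cup E')=\iota(b')\ge\iota(b)/4 .$$
Lemmas 11 and 2(i) now give $R_\ell(v;p)\ge\iota(b)/(8\kappa)$ and $R_L(u;p)\le2\iota(b)/m$. With (3), this proves (8).

It remains to choose $b$. Suppose some $b\le k/16$ has $\iota(b)\ge k\delta/b$, and take the least one. If $b=1$, then $\xi(\delta)\le k\delta$. If $b\ge2$, then $\xi(\delta)\le2k\delta/(b-1)\le4k\delta/b$. Either way, (8) gives the result.

If there is no such $b$, then taking $b=\lfloor k/16\rfloor$ shows $\xi(\delta)\le64\delta$. It then suffices to show $\zeta^*(\delta)\ge\delta$. Let $p$ be the point mass on a label that differs from $\psi(0)$ in every coordinate. Then $R_L(0;p)=1\le R_\ell(\psi(0);p)$, and (3) applies. ∎

To illustrate, let $g(n)=\phi(n/k)$ for a fixed concave $\phi$ with $\phi(0)=0$, $\phi(1)=1$ and $0<\phi'(1)\le\phi'(0)<\infty$. If $\phi$ is linear, then $f$ is modular and $\zeta^*(\delta)\asymp\delta$.

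Otherwise $\iota(k)$ stays bounded away from zero as $k$ grows, and (1) gives $\iota(b)\ge\iota(k)/\lceil k/b\rceil^2$. Hence $\zeta^*(\delta)$ is at least a $\phi$-dependent multiple of $\min\{k\delta,\delta^{2/3}\}$. No nonlinear $\phi$ in this class has a bound free of $k$ with an exponent better than that of Jaccard loss.

The whole range between our two examples occurs. For $\gamma\in[0,1]$, let $\phi'(x)$ be proportional to $2-\mathrm{sign}(x-\frac12)\,|x-\frac12|^\gamma$. Then $\iota(b)\asymp(b/k)^{1+\gamma}$, and
$$\zeta^*(\delta)\asymp\min\bigl\{k\delta,\ \delta^{(1+\gamma)/(2+\gamma)}\bigr\}.$$

## A Omitted Proofs

### A.1 Omitted proof from § 3

*Proof of Proposition 4.* The threshold-abstain link sorts $|u|$ in decreasing order, prepends $1+\epsilon$, and appends $-\epsilon$. Among gaps of width at least $2\epsilon$ between consecutive entries, it selects one whose midpoint is closest to $\tau$. It predicts $\mathrm{sign}(u_i)$ above that gap and abstains below it.

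Let $c$ be the point of $[\epsilon,1-\epsilon]$ closest to $\tau$, and let $u=(c+\epsilon,c-\epsilon,\dots,c-\epsilon)$. The gap after the first coordinate is eligible and has midpoint $c$. The top gap has midpoint above $c$, and is eligible only if $c\le1-2\epsilon$, which forces $\tau\le c$. The bottom gap has midpoint below $c$, and is eligible only if $c\ge2\epsilon$, which forces $\tau\ge c$. Hence $\psi(u)=(1,0,\dots,0)$.

Let $p$ be uniform on $\pm\mathbf 1$. By (2),
$$\ell(v;p)=2-\tfrac12\bigl(|P|/k+[P=\varnothing]\bigr)-\tfrac12\bigl(|Q|/k+[Q=\varnothing]\bigr),$$
where brackets denote indicators. The minimum is $1$, attained at both $\mathbf 1$ and $0$, while $\psi(u)$ has regret $\frac12-\frac1{2k}$. The threshold $u^t$ equals $\psi(u)$ on an interval of length $2\epsilon$, and equals $\mathbf 1$ or $0$ elsewhere. Lemma 1 gives $R_L(u;p)\le\epsilon\le\frac1{2k}$. ∎

### A.2 Omitted proof from § 4

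*Proof of Lemma 8.* The left side equals
$$n_0\Bigl(\frac1{d_0}+\frac1{d_2}-\frac1{d_1}-\frac1{d'}\Bigr)+\Bigl(\frac{n_2-n_0}{d_2}-\frac{n_1-n_0}{d_1}-\frac{n'-n_0}{d'}\Bigr).$$
Since $\frac1{d_1}+\frac1{d'}\ge\frac4{d_0+d_2}$, the first bracket is at most
$$\frac{d_0-d_2}{d_0+d_2}\Bigl(\frac1{d_2}-\frac1{d_0}\Bigr)\le\gamma\Bigl(\frac1{d_2}-\frac1{d_0}\Bigr).$$
Since $d_1,d'\le d_0$, the second bracket is at most
$$(n_2-n_0)\Bigl(\frac1{d_2}-\frac1{d_0}\Bigr)\le\gamma\,\frac{n_2-n_0}{d_2}.$$
Substituting both bounds gives the claim. ∎

### A.3 Omitted proof from § 5

*Proof of Lemma 12.* Put $n=|Y\setminus K|$ and $d=|Y\cup K|$, so that $f_y(K)=1-n/d$. We have $n\le d$ and $k/2\le d\le k$, and also $n\ge k/2$ if $K\cap T=\varnothing$. Adding an element of $Y$ to $K$ lowers $n$ by one. Adding any other element raises $d$ by one.

The increment is therefore $1/d$ if $i\in Y$. Otherwise it is $n/(d(d+1))$, and in that case $d+1\le k$. This gives (i).

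The interaction is $0$ if both elements lie in $Y$. If exactly one does, it is $1/(d(d+1))$, and $d+1\le k$. If neither does, it is $2n/(d(d+1)(d+2))$, and $d+2\le k$. This gives (ii). ∎
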